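# The Capacity of Deep Convolutional Networks on Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks can fit random labels on images of pure noise. We determine how many. Consider a deep and wide ReLU network with $W$ parameters, $d$ convolutional layers of $c$ channels and global average pooling, applied to $N\times N$ noise images. There is a sharp threshold at
$$(1+o(1))\,W\Big(\log_2N^2+\frac d2\log_2c\Big)$$
samples. Below it, with high probability every labelling can be fitted, and fitting weights can be found in polynomially many arithmetic operations. Above it, almost no labelling can be fitted. The threshold is the same for arbitrary images observed with Gaussian pixel noise. To leading order, removing weight sharing leaves the number of labels per parameter unchanged, while removing locality as well raises it to $\frac d2\log_2(N^2c)$.

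## 1 Introduction

Zhang et al. (2017) found that standard convolutional networks reach zero training error even when the images are Gaussian noise. The experiment raises a quantitative question: how many such examples can a given network fit? For a single linear unit the answer is two per weight (Cover, 1965). To our knowledge no such threshold was known for deep convolutional networks.

Starting from this experiment, Pitas, Davies and Vandergheynst (2018) derived a PAC-Bayesian margin bound with two notable features. Its architectural constant depends on the size of the feature maps only through a logarithm. That constant is also essentially the same for convolutional layers and for *convolutional-like* layers, which are local but do not share weights. Pitas et al. (2019) later read this coincidence as a shortcoming of spectral complexity. Upper bounds alone cannot show whether either feature reflects a property of the networks.

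We compute the capacity on noise to leading order and find that it has both features. The mechanism is that a large noisy image offers many pixels to choose from. One weight can select a narrow range of pixel values in which, by chance, about $\log_2N^2$ training images all produce the correct sign. The later layers decode further labels from the digits of the same weight. The difficulty is to combine these gains over all weights with almost no waste, for all labellings at once, and without control over the inputs.

**Contributions of this paper.**

- We locate the threshold for fitting noise with deep convolutional networks, including the leading constant. An efficient algorithm attains it.
- We do the same for convolutional-like and fully connected networks, which separates the effect of locality from that of weight sharing.
- We show that noisy images are asymptotically as easy to shatter as the best designed inputs. Hence, for *every* image distribution with pixel noise, the sample size needed for all interpolating networks to generalize has the order of this threshold.

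**Other related works.** Memorization by convolutional networks was studied by Nguyen and Hein (2018), who use a layer as wide as the sample, and for invariant networks by Dirksen, Finke and Geuchen (2026). For fully connected networks, Yun et al. (2019), Vardi et al. (2022) and Yang and Yang (2026) determine capacity up to constant or logarithmic factors.

The counting argument of Bartlett et al. (2019) allows order $d\log(N^2c)$ labels per parameter in our setting. Kohler et al. (2020) and Sepliarskaia et al. (2024) give convolutional versions. The latter also prove VC lower bounds of order $Wd\log W+W\log N$, for suitable architectures and specially designed inputs.

Our construction uses several known devices:

- bit extraction (Bartlett et al., 1998, 2019);
- storing labels in the location of a narrow bump before pooling (Sepliarskaia et al., 2024);
- retrieval through random linear systems over $\mathbb F_2$ (Dietzfelbinger and Pagh, 2008);
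- decision lists (Rivest, 1987).

Our upper bound combines the counting of sign patterns (Warren, 1968) with small defining sets in the manner of Clarkson and Shor (1989).

## 2 Preliminaries

Logarithms are to base 2, and $\phi(t)=\max(t,0)$. An image has $a\le c$ channels at each of the $n=N^2$ sites $p\in\mathbb Z_N^2$. For odd $q$, let $Q=\{-\frac{q-1}2,\dots,\frac{q-1}2\}^2$. With $h^0=x$, the network has $d$ hidden layers of $c$ channels:
$$h^l_k(p)=\phi\Big(w^l_{k}(p)+\sum_{\omega\in Q}\sum_{k'}w^l_{k,k',\omega}(p)\,h^{l-1}_{k'}(p+\omega)\Big),\qquad f(x)=v_0+\frac1n\sum_{p,k}v_kh^d_k(p).$$
It is *convolutional* if the coefficients $w$ do not depend on $p$, and *convolutional-like* if they are free. The case $N=q=1$ is a *fully connected* network of width $c$. In each case $W$ is the number of free parameters. The network *fits* labels $y_i\in\{\pm1\}$ if $y_if(x_i)>0$ for all $i$. It *shatters* the inputs if every labelling is fitted by some choice of parameters.

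*Noisy images* are $x_i=\bar x_i+\sigma g_i$. Here the $\bar x_i$ are arbitrary fixed images with entries in $[0,1]$, and the $g_i$ are independent standard Gaussian images. White noise is the case $\bar x_i=0$. The level $\sigma>0$ is fixed, and all implied constants depend only on $\sigma$.

Put
$$\Lambda=\log N^2+\frac d2\log c,\qquad \lambda=\lceil qd\log(cN)\rceil,\qquad \Delta=\log c+d\log\lambda+\frac{\log N}{d}.$$
We assume throughout that
$$d\ge16,\qquad c\ge\max(2,\lambda^9).\tag{1}$$
The quantity $\Delta$ is our error term, and it is always $O(\Lambda)$. It is $o(\Lambda)$ when $d\to\infty$ and $\log\lambda=o(\log c)$. This is the limit meant in the abstract, together with $N\ge\lambda^9$. Either term of $\Lambda$ may dominate in this limit.

**Definition 2.1 (Capacity).** An architecture has *capacity $\Lambda\pm E$ per parameter* if the following hold.

1. For $m\le W(\Lambda-E)$, any $m$ noisy images are shattered with probability at least $1-1/\lambda$.
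2. For $m\ge W(\Lambda+E)$ and any $m$ inputs, at most a fraction $2^{-W}$ of the labellings can be fitted.

In particular, the VC dimension lies between these two sample sizes, up to rounding. The second property will follow from a counting bound.

**Lemma 2.1 (Counting bound).** For all three architectures and any $m\ge W$ inputs, at most $(em/W)^W2^{W(\Lambda+O(\Delta))}$ labellings can be fitted.

## 3 Capacity by Layer Type

### 3.1 Fully Connected Layers

We begin with the reference case.

**Theorem 3.1.** A fully connected network of width $c$ has capacity $\frac d2\log c\pm O(\Delta)$ per parameter.

A weight stores about $\log c$ labels for each layer above it, and the average weight has $d/2$ layers above it.

### 3.2 Convolutional-Like Layers

Next we impose locality alone.

**Theorem 3.2.** If $N\ge\lambda^9$, a convolutional-like network has capacity $\log N^2+\frac d2\log c\pm O(\Delta)$ per parameter.

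Each layer now has $N^2c$ units, yet it contributes only $\log c$. The resolution enters once, through the pooling.

### 3.3 Convolutional Layers

Finally we share the weights. This is our main result.

**Theorem 3.3.** If $N\ge\lambda^9$, a convolutional network has capacity $\log N^2+\frac d2\log c\pm O(\Delta)$ per parameter.

In Theorems 3.2 and 3.3, shattering in fact fails with probability at most $e^{-\lambda}$. For white noise, the proof finds fitting weights with $\mathrm{poly}(W,N)$ arithmetic operations and comparisons.

## 4 Shattering and the Generalization Bound

We first describe a simple classifier that the network can simulate. Let
$$b=\lfloor(1-1/\lambda)\sqrt c\rfloor,\quad \beta=\lfloor\log(c/\lambda^3)\rfloor,\quad T_0=(d-15)q^2b^4,\quad H=\beta(d-14).$$
An *address* is an integer in $[0,T_0)$, written with five mixed-radix digits. The leading digit encodes a pair $(l,\omega)\in\{12,\dots,d-4\}\times Q$. The other four lie in $\{0,\dots,b-1\}$.

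A *cell* $t$ will correspond to one weight, and it serves a set of sites $P_t$.

- In a convolutional or fully connected network, a cell is an address, and $P_t$ contains all sites.
- In a convolutional-like network, a cell is an address together with a site $p$, and $P_t=\{p\}$.

A *stage* consists of the $b^3$ cells that share $P_t$ and the two leading digits. Let $T$ be the number of cells and put $B_t=\beta(d-3-l)$. Then
$$\frac{|P_t|}{T_0}=\frac nT,\qquad T\ge(1-O(1/d))W,\qquad \frac1T\sum_tB_t=\frac{\beta(d-14)}2=\frac d2\log c-O(\Delta).\tag{2}$$

A *pixel* is the first-channel entry of an image at a site. Two distinct pixels of one image are *neighbours* if their sites are within sup-distance $2q-2$.

**Definition 4.1 (Lookup classifier).** Fix a piecewise affine map $\psi:\mathbb R\to[0,1)\cup\{-1\}$ with at most $\lambda^4$ pieces. A pixel with value $x$ is *active* if $\psi(x)\ge0$. It is a *probe* if it is active and has no active neighbour. For an active pixel at site $p$, write
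$$T_0\psi(x)=j+2^{-H}(U+\xi),\qquad j\in\mathbb Z,\quad U\in\{0,\dots,2^H-1\},\quad\xi\in[0,1).$$
Its cell $t$ is the one with address $j$ and $p\in P_t$. Its *key* $u\in\mathbb F_2^{B_t}$ consists of the last $B_t$ bits of $U$, and its *position* is $\xi$.

Each cell stores $z_t\in\mathbb F_2^{B_t}$ and $\alpha_t\in[0,1)$. Each stage has a width $\delta\in(0,1]$ and an amplitude $A\in[-1,1]$. A probe *fires* if $\alpha_t-\delta\le\xi<\alpha_t$, and it then contributes $A(-1)^{\langle z_t,u\rangle}$. The classifier outputs $1/n$ times the sum of the contributions.

For the lower bounds we may assume that $\lambda$ exceeds any given constant. Otherwise $\Lambda\le\lambda=O(\Delta)$ and there is nothing to prove.

**Lemma 4.1 (Simulation).** For large $\lambda$, on any finite set of inputs, every lookup classifier agrees with a network of the corresponding architecture. At least $c/(2\lambda)$ channels of each layer remain unused.

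The next lemma is the core of the argument, so we prove it here. The remaining proofs are in the Appendix.

**Lemma 4.2 (Shattering).** Let $N\ge\lambda^9$. For a suitable constant $C$, lookup classifiers shatter any $m\le W(\Lambda-C\Delta)$ noisy images with probability at least $1-e^{-\lambda}$.

*Proof.* Let $\rho=\lambda^{-6}$. Take $\psi(x)=x/\rho$ on $[0,\rho)$ and $\psi=-1$ elsewhere. On $[0,\rho)$, pixel $(i,p)$ has density $(1+O(\rho))\pi_{ip}$, where $\pi_{ip}=\Theta(1)$ is its density at $0$. Put
$$L_t=B_t+\lfloor\log(n/\lambda^{14})\rfloor,\qquad m=\sum_tL_t-5T.$$
Then $B_t\le L_t\le\lambda$ and $T\le m\le\lambda T$. By (2), $m\ge W(\Lambda-O(\Delta))$. It suffices to treat this $m$, since smaller samples can be padded with noise images.

**Step 1: the procedure.** Set aside two disjoint *reserves*, each a union of stages containing between $T/\lambda$ and $2T/\lambda$ cells. Fix labels $y_i=(-1)^{e_i}$. Initially every $\alpha_t$ is $0$, so nothing fires, and no image is *settled*.

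Visit the unreserved stages in a fixed order, and give the $j$-th one amplitude $(2n)^{-j}$. At the start of a stage, let $R$ be the set of unsettled images, and stop if $|R|<T/\lambda^2$. The set $R$ stays fixed during the stage. The cells of the stage have common values $P,B,L$ of $P_t,B_t,L_t$. Define the width $\delta$ of the stage by
$$\frac{\rho\delta}{T_0}\sum_{(i,p)\in R\times P}\pi_{ip}=L.\tag{3}$$
By (2), $\delta=O(\lambda^9/n)$.

Treat the cells of the stage one at a time. For $s=1,\dots,\lceil n/\lambda^{10}\rceil$, a pixel lies in the $s$-th *slot* of cell $t$ if it is active, has cell $t$, and has position in $[(s-1)\delta,s\delta)$. Note that $s\delta<1$. At each site of $P$, the slot corresponds to a set of pixel values of measure $\rho\delta/T_0$. Call the slot *good* if:

- it contains exactly $L$ probes of images in $R$;
- these probes belong to distinct images that are still unsettled;
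- the $L$ equations $\langle z,u\rangle=e_i$, given by their keys and labels, have a common solution $z$.

Inspect the slots in order. At the first good one, store $z_t=z$ and $\alpha_t=s\delta$, and declare those $L$ images settled. If no slot is good, the cell *fails*.

An image settled in the $j$-th stage has no firing probe in earlier stages. It has exactly one in stage $j$, with the correct sign. Later unreserved stages contribute at most $n(2n)^{-j-1}$ in absolute value, so the image is classified correctly. An image that is never settled has no firing probe in any unreserved cell.

**Step 2: the probability that a slot is good.** When a slot is inspected, *expose* the values of all pixels in it and of their neighbours. Given the history, the unexposed pixels are independent, and each is conditioned only to avoid the slots already inspected. Those slots have total probability $O(\rho)$. So an unexposed pixel still has density $(1+O(\rho))\pi_{ip}$ on a new slot, and it is active with probability $O(\rho)$.

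An exposed pixel cannot be a probe in the new slot. It either lies in an earlier slot, which is disjoint from the new one, or has an active neighbour.

Call a pixel *fresh* if it and all its neighbours are unexposed. Call the history *regular* if at every site at most $C_1T/\lambda^3$ images have a pixel that is not fresh. The constant $C_1$ is fixed in Step 3. We claim that after any regular history the next slot is good with probability at least
$$2^{B-L}/\lambda.\tag{4}$$

Let $F\subset R\times P$ be a set of $L$ fresh pixels in distinct unsettled images. Consider the event that:

- all pixels of $F$ lie in the slot and their equations are solvable;
- all neighbours of pixels in $F$ are inactive;
- no other unexposed pixel of $R\times P$ lies in the slot.

This event makes the slot good, and the events for different $F$ are disjoint.

Under the uniform law on a slot, the key is uniform. A uniform $L\times B$ matrix over $\mathbb F_2$ has rank $B$ with probability more than $1/4$. Its image is then a uniform $B$-dimensional subspace, which contains a given vector with probability at least $2^{B-L-1}$. Using (3) for the pixels that must avoid the slot, the event for $F$ has probability at least
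$$2^{B-L-3}\,(1-O(q^2\rho))^L\,e^{-L(1+O(\rho))}\prod_{(i,p)\in F}\frac{\rho\delta\,\pi_{ip}}{T_0}.$$

To sum over $F$, choose its pixels one by one. At most $b^3\lambda+\lambda=O(T/\lambda^3)$ images of $R$ are already settled or chosen, because $T\ge b^4$ and $b\ge\lambda^4$. By regularity and $|R|\ge T/\lambda^2$, each choice excludes only an $O(1/\lambda)$ fraction of $R\times P$. The $\pi_{ip}$ are comparable, so by (3) the products over $F$ sum to at least $(1-O(1/\lambda))^LL^L/L!$.

Since $L\le\lambda$, Stirling's formula gives a total probability of $\Omega(2^{B-L}/\sqrt L)$. This proves (4).

**Step 3: few cells fail, for every labelling.** Let $\mathcal G$ be the event that at every site at most $C_2\rho m$ images have an active pixel. We have $\rho m\ge\lambda^{10}$ and $n\le2^\lambda$. For suitable $C_2$, Chernoff's bound therefore gives $\mathbb P(\mathcal G^c)\le e^{-\lambda^2}$.

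A pixel that is not fresh lies within distance $4q$ of an active pixel of the same image. On $\mathcal G$, each site thus has $O(q^2\rho m)=O(T/\lambda^3)$ such pixels. For suitable $C_1$, all histories are regular on $\mathcal G$, whatever the labels.

By (4), the conditional probability that a cell fails while the history stays regular is at most
$$\exp\Big(-\frac n{\lambda^{10}}\cdot\frac{\lambda^{14}}{n\lambda}\Big)=e^{-\lambda^3}.$$
Condition successively, and take a union bound over labellings and sets of cells. The probability that $\mathcal G$ holds and some labelling produces more than $T/\lambda$ failures is at most $2^m2^Te^{-T\lambda^2}\le e^{-\lambda^2}$.

Outside these events, at most $5T/\lambda$ cells are reserved or fail. If the procedure visits all unreserved stages, it settles at least $\sum_tL_t-5T=m$ images. In every case, fewer than $T/\lambda^2$ images remain unsettled.

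**Step 4: the remaining images.** Join an image to a reserved cell if it has a probe with that cell. Fix any $T/(2\lambda)$ or more cells. Summed over sites, their sets of pixel values have measure at least $n\rho/(2\lambda)$.

Colour the sites greedily with $O(q^2)$ colours so that sites of one colour are more than $4q$ apart. Some colour carries an $\Omega(q^{-2})$ share of that measure. The events that there is a probe in the fixed cells are independent across sites of that colour. So a given image is joined to none of the fixed cells with probability at most
$$\exp\big(-\Omega(n\rho/(\lambda q^2))\big)\le e^{-\lambda^2}.$$

Since $\log(mT)=O(\lambda)$, the probability that some $k\le T/\lambda^2$ images are joined to fewer than $k$ cells of a given reserve is at most $\sum_{k\ge1}(mTe^{-\lambda^2})^k\le e^{-2\lambda}$. Outside this event for both reserves, Hall's theorem applies. We match the remaining positive images into the first reserve and the remaining negative images into the second.

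Give the two reserves amplitudes $+1$ and $-1$ and a common width $\delta$. In each matched cell, store $z_t=0$ and $\alpha_t=\xi+\delta/2$, where $\xi$ is the position of the matched probe. Positions are almost surely distinct, so for small $\delta$ only that probe fires in the cell. All images are now classified correctly.

The exceptional events do not depend on the labels, and their total probability is at most $e^{-\lambda}$. ∎

We can now state the consequence for generalization. Write $L_0(f)=\mathbb P(yf(x)\le0)$, and let $\hat L_0(f)$ be its empirical version on $m$ independent examples.

**Theorem 4.3 (Generalization bound and its converse).** Take an architecture from Section 3. Let $(\bar x,y)$ have any distribution with $\bar x$ having entries in $[0,1]$, and let $x=\bar x+\sigma g$ with independent noise.

1. With probability at least $1-\epsilon$, every network satisfies
$$L_0(f)\le\hat L_0(f)+O\Big(\sqrt{\big(W\Lambda+\log(1/\epsilon)\big)/m}\Big).$$
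2. For a suitable constant $C$, if $2m\le W(\Lambda-C\Delta)$, then with probability at least $\frac12-\frac1{2\lambda}$ some network has $\hat L_0(f)=0$ and $L_0(f)\ge\frac12$.

Thus no assumption on the clean images or their labels can remove the term $W\log N$ from a bound that covers all interpolating networks.

## 5 Comparison of Architectures

The table compares three networks with the same $N^2c$ units in each layer. Entries are to leading order.

| Layers | Parameters | Labels per parameter |
|---|---|---|
| Fully connected | $dc^2N^4$ | $\frac d2\log c+\frac d2\log N^2$ |
| Convolutional-like | $dc^2q^2N^2$ | $\frac d2\log c+\log N^2$ |
| Convolutional | $dc^2q^2$ | $\frac d2\log c+\log N^2$ |

Earlier counting bounds give the order of the first row's last entry for all three networks. Locality reduces both the number of parameters and what each one stores. Weight sharing reduces only the number of parameters, so it divides the total capacity by $(1+o(1))N^2$.

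## 6 Discussion

We have determined, to leading order, how many random labels a deep convolutional network can fit on noise. The answer matches the worst-case VC dimension and is attained efficiently.

The result has limits. The exponents in (1) are not optimized, and the formula is asymptotic rather than a numerical prediction for current models. The fitting weights have high precision. This is unavoidable, since $k$-bit weights realize at most $2^{kW}$ labellings. We guarantee no normalized margin, so there is no conflict with margin bounds. How much of this capacity gradient descent can reach remains open.

## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
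- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*.
- Daubechies, I., DeVore, R., Foucart, S., Hanin, B. and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*.
- Dietzfelbinger, M. and Pagh, R. (2008). Succinct data structures for retrieval and approximate membership. *ICALP*.
- Dirksen, S., Finke, P. and Geuchen, P. (2026). Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938.
- Kohler, M., Krzyżak, A. and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv:2003.01526.
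- Nguyen, Q. and Hein, M. (2018). Optimization landscape and expressivity of deep CNNs. *ICML*.
- Pitas, K., Davies, M. and Vandergheynst, P. (2018). PAC-Bayesian margin bounds for convolutional neural networks. arXiv:1801.00171.
- Pitas, K., Loukas, A., Davies, M. and Vandergheynst, P. (2019). The role of invariance in spectral complexity-based generalization bounds. arXiv:1905.09677.
- Rivest, R. (1987). Learning decision lists. *Machine Learning*.
- Sepliarskaia, A., Langer, S. and Schmidt-Hieber, J. (2024). On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800.
- Vardi, G., Yehudai, G. and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- Yang, X. and Yang, Y. (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
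- Yun, C., Sra, S. and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers. *NeurIPS*.
- Zhang, C., Bengio, S., Hardt, M., Recht, B. and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. *ICLR*.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

Make one copy of the network for each input, all with the same parameter vector $\theta$. Regard the outputs as layer $d+1$. Let $W_l$ be the number of parameters in layers $1,\dots,l$. A unit of layer $l$ has $s_l$ parents, where $s_l=q^2c$ for $2\le l\le d$ and $s_{d+1}=nc$.

**General position.** Choose one witness $\theta$ for each labelling that can be fitted. Add a separate constant $\varepsilon_v$ to the pre-activation $g_v(\theta)$ of every unit $v$ in every copy. Small constants preserve the output signs of all witnesses.

For a $0/1$ vector $\chi$ indexed by units, let $g_v^\chi$ be the pre-activation obtained when each ReLU $v'$ is replaced by multiplication by $\chi_{v'}$. For $v$ in layer $l$, this is a polynomial of degree at most $l$ in the first $W_l$ parameters.

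For any set $Z$ of units, the Jacobian of $(g^\chi_v)_{v\in Z}$ with respect to $(\varepsilon_v)_{v\in Z}$ is unitriangular. By the parametric form of Sard's theorem, we can choose $\varepsilon$ so that, for all $\chi$ and $Z$, the gradients $\nabla_\theta g_v^\chi$, $v\in Z$, are independent on
$$\mathcal M_{\chi,Z}=\{\theta:g_v^\chi(\theta)=0\text{ for }v\in Z\}.$$
In particular, at any $\theta$, at most $W_l$ pre-activations in layers $1,\dots,l$ vanish.

Fix $l$ and work in $\mathbb R^{W_l}$, with $Z$ contained in those layers. Apply Sard's theorem to the maps $(\theta,\nu)\mapsto\theta-\sum_v\nu_v\nabla g_v^\chi(\theta)$ on $\mathcal M_{\chi,Z}\times\mathbb R^Z$. This gives a point $\theta_0$ such that every system
$$\theta-\theta_0=\sum_{v\in Z}\nu_v\nabla g^\chi_v(\theta),\qquad g_v^\chi(\theta)=0\quad(v\in Z)\tag{5}$$
has only nonsingular real solutions. By Bézout's inequality, each has at most $l^{2W_l}$ of them.

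**Reduction to $W_l$ units.** For a set $S$ of units in layer $l$, let $\bar S$ consist of $S$ and all its ancestors other than inputs. Let $F_l(k)$ be the maximum, over $|S|\le k$, of the number of sign vectors $(\operatorname{sgn}g_v(\theta))_{v\in\bar S}\in\{-,0,+\}^{\bar S}$. We claim that
$$F_l(k)\le\binom{k}{\le W_l}(3l^2)^{W_l}F_l(W_l).\tag{6}$$

Let $\tau$ be such a sign vector. Let $\theta^*$ be a point nearest to $\theta_0$ in the nonempty closed set
$$X=\{\theta:\operatorname{sgn}g_v(\theta)\in\{\tau_v,0\}\text{ for all }v\in\bar S\}.$$
Let $Z$ be the set of units of $\bar S$ that vanish at $\theta^*$, and let $\chi_v=\mathbf 1[g_v(\theta^*)>0]$.

On $\mathcal M_{\chi,Z}$ near $\theta^*$, induction over the layers gives $g_v=g_v^\chi$ for all $v\in\bar S$. Indeed, units in $Z$ stay zero and the others keep their signs. This part of $\mathcal M_{\chi,Z}$ therefore lies in $X$, so $\theta^*$ satisfies the Lagrange system (5).

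Since $|Z|\le W_l$, some $S'\subset S$ with $|S'|\le W_l$ has $Z\subset\bar{S'}$. Record:

- the set $S'$;
- the signs on $\bar{S'}$ at $\theta^*$, which determine $Z$ and the system (5);
- which solution of (5) gives $\theta^*$;
- the restriction of $\tau$ to $Z$.

Outside $Z$, the vector $\tau$ equals the sign vector at $\theta^*$. So the record determines $\tau$, which proves (6).

**Recursion.** Passing to parents gives $F_l(W_l)\le3^{W_l}F_{l-1}(s_lW_l)$ for $l\ge2$, and $F_1(W_1)\le3^{W_1}$. Also,
$$\binom{s_lW_l}{\le W_{l-1}}\le s_l^{W_{l-1}}(1+1/s_l)^{s_lW_l}\le s_l^{W_{l-1}}e^{W_l}.$$
Together with (6), these give
$$F_{d+1}(m)\le\Big(\frac{em}W\Big)^W\prod_{l=1}^{d+1}(9el^2)^{W_l}\prod_{l=2}^{d+1}s_l^{W_{l-1}}.$$
Because $a\le c$, we have $W_l\le lW/d$ for $l\le d$. The logarithm of the two products is therefore at most
$$W\Big(\log(nc)+\frac d2\log(q^2c)+O(d\log d)\Big)=W(\Lambda+O(\Delta)).\qquad∎$$

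### 7.2 Proof of Lemma 4.1

Say that a quantity is *computed in layer $j$* if, at each site, it is an affine function of that site's layer-$j$ outputs. We use one rule repeatedly.

Let $r$ be an affine combination of quantities computed in layer $j-1$ at the sites $p+Q$. Let $\Phi$ be piecewise affine with $k$ pieces, not necessarily continuous. Then $\Phi(r)$ can be computed in layer $j$ with $2k$ channels. Indeed, $r$ takes finitely many values on the given inputs. On these values, $\Phi$ agrees with a continuous piecewise affine function with at most $2k-2$ breakpoints, which is an affine combination of $2k$ ReLUs.

Taking $\Phi$ to be the identity carries a quantity forward, and we do so without comment. In the convolutional-like case, the widths and amplitudes are handled by applying the rule separately at each site.

**Layers 1–5: finding probes.** Layer 1 computes $\psi(x)$ and the indicator $\iota$ of being active. Summing $\iota$ over windows four times in succession gives a count $\Gamma$. It weights the pixel and each of its neighbours by a positive integer, and we write $\gamma_0$ for the central weight. The pixel is a probe exactly when $\Gamma-(\gamma_0+1)\iota<0$. Layers 2–4 perform three of the summations. Layer 5 performs the fourth and computes the probe indicator $\iota'$.

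**Layers 6–10: addresses.** The number $\psi(x)+\iota'-1$ equals $\psi(x)$ at probes and is negative elsewhere. From it, layer 6 computes:

- an indicator flag for each value of the leading digit;
- the remainder after that digit;
- the stage's $\delta$, $|A|$ and $\mathbf 1[A<0]$.

Layers 7–10 compute flags and remainders for the other four digits in the same way. All these quantities are set to zero away from probes.

**Layers 11 to $d-4$: reading the cell.** Group the last four digits of an address into two pairs $k_0,k_1\in\{0,\dots,b-1\}^2$, and write $k_j$ for $k_{j\bmod2}$. Each of these layers has $b^2$ memory channels, indexed by such pairs:
$$\mu^j_k(p)=\phi\Big(\sum_{\omega,k'}M^j_{k,k',\omega}(p)\,\mu^{j-1}_{k'}(p+\omega)+E_j(p)+G_{j,k}(p)-3\Big).\tag{7}$$
The sum is absent for $j=11$. A window $p+Q$ contains at most one probe, and the control terms are defined from it.

- $G_{j,k}(p)\in\{0,1,2\}$ counts the digits in which $k$ agrees with that probe's $k_j$. It is $0$ if there is no probe.
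- $E_j(p)=2$ if $p$ is a probe with $l=j+1$.
- $E_j(p)=1$ if, for some $\omega$, the site $p+\omega$ is a probe with leading digit $(j,\omega)$.
- $E_j(p)=0$ otherwise.

Both control terms are linear in the flags on the window.

For the cell $t$ with address $(l,\omega,k_0,k_1)$ and each $p\in P_t$, read $z_t$ as an integer and set
$$M^l_{k_l,k_{l-1},\omega}(p-\omega)=M_t:=2^{-B_t}(z_t+\alpha_t)\in[0,1).$$
Different cells use different free parameters.

We claim that a probe at $p$ with this address produces
$$\mu^{l-1}_{k_{l-1}}(p)=1,\qquad \mu^l_{k_l}(p-\omega)=M_t,$$
and that all other memory outputs vanish. Argue by induction on the layer. Outputs due to different probes are at least $q$ apart. So the sum in (7) has at most one nonzero term and lies in $[0,1)$. There are three cases.

- If $E_j+G_{j,k}\le2$, the output is zero.
- If $E_j=2$, the sum is zero, and the output is $\mathbf 1[G_{j,k}=2]$.
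- If $E_j=1$ and $G_{j,k}=2$, the output is the sum, which equals $M_t$.

This proves the claim.

**Layers 12 to $d-3$: extracting digits.** Keep a register, initially $0$. In layer $j$, form $r$ by adding to the register all memory outputs of layer $j-1$ on the window, and subtracting the indicator that the site is a probe with $l=j$. Compute the $\beta$ bits of $\lfloor2^\beta r\rfloor$, and replace the register by the fractional part of $2^\beta r$. Define these functions to be zero for $r\notin[0,1)$, so that each has at most $2^\beta+2$ pieces.

At a probe, $r=0$ for $j\le l$ and $r=M_t$ for $j=l+1$. Hence layers $l+1,\dots,d-3$ produce the bits of $z_t$, and the register ends at $\alpha_t$.

In parallel, layers $12,\dots,d-3$ extract $\beta$ bits each from the pixel's remainder $2^{-H}(U+\xi)$, ending at $\xi$. Each bit of the key appears in the same layer as the matching bit of $z_t$. The next layer multiplies matching bits using $\phi(z+u-1)$ and adds the products to a running sum, initialized at $\mathbf 1[A<0]$. This sum is complete in layer $d-2$.

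**Layers $d-1$ and $d$: output.** Layer $d-1$ computes the parity $\kappa\in\{0,1\}$ of the sum, and
$$J=\mathbf 1[\alpha_t-\xi>0]+\mathbf 1[\alpha_t-\xi-\delta\le0].$$
Layer $d$ computes
$$\phi(|A|+J-2-\kappa)-\phi(|A|+J-3+\kappa).$$
This is $|A|(-1)^\kappa$ if $J=2$, and zero otherwise. Away from probes it is zero whatever the registers contain, because $|A|=0$ there. Pooling gives the lookup classifier.

**Channel count.** Apart from the memory channels, each layer uses $O(\beta2^\beta+dq^2b+\lambda^4)=O(c/\lambda^2)$ channels. Since $c-b^2\ge c/\lambda$, the lemma follows. ∎

### 7.3 Proof of Theorems 3.2 and 3.3

Lemmas 4.1 and 4.2 give the first property in Definition 2.1.

For the second, let $m_0=\lceil W(\Lambda+C\Delta)\rceil$. Then $\log(em_0/W)=O(\log\lambda+\log C)$. For large $C$, Lemma 2.1 shows that at most $2^{m_0-W}$ labellings of $m_0$ inputs can be fitted. Adding inputs cannot increase the fraction that can be fitted.

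For white noise, the densities in (3) are known. The construction then consists of scanning at most $Wn$ slots, Gaussian elimination over $\mathbb F_2$, two bipartite matchings, and a forward pass to place the breakpoints. This takes $\mathrm{poly}(W,N)$ operations. ∎

### 7.4 Proof of Theorem 3.1

The second property follows as in Section 7.3. For the first, we use the following consequence of Theorem 3.1 of Daubechies et al. (2022). Every continuous piecewise affine function on a compact interval with $k\ge1$ breakpoints is computed by a ReLU network with two hidden layers of width $O(\sqrt k)$.

Let $\ell_t=\max(B_t-C_3\Delta,0)$ for a large constant $C_3$, and let $m=\lfloor\sum_t\ell_t\rfloor$. By (2), $m\ge W(\Lambda-O(\Delta))$, and we may assume $m\ge1$.

Let $\psi_0$ be the increasing piecewise affine map that sends the uniform law on $[0,1)$ to the law with density proportional to $\ell_t$ on $[t/T,(t+1)/T)$. It has at most $d$ pieces, since $\ell_t$ depends only on the leading digit. Put $\psi(x)=\psi_0(\{\lambda x\})$, where $\{\cdot\}$ is the fractional part.

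With probability $1-e^{-\Omega(\lambda^2)}$, all pixels lie in $(-\lambda,\lambda)$. On that interval $\psi$ has $O(\lambda^3)$ pieces, so truncating it there gives an admissible map. Every pixel is then a probe.

By a Riemann sum estimate, each $\{\lambda x_i\}$ has density $1+O(1/\lambda)$. So the expected number of inputs with cell $t$ is at most $\ell_t+O(1)$. Given its cell, a key takes each value with probability at most $2\cdot2^{-B_t}$.

Call an input *bad* if its key lies in the span of the other keys in its cell. We have
$$\Delta^2\ge4d\log c\,\log\lambda\ge4B_t\log\lambda.$$
For large $C_3$, Bernstein's inequality shows that a cell with $\ell_t>0$ receives more than $B_t-7\log\lambda$ other inputs with probability at most $\lambda^{-7}$. So each input is bad with probability at most $3\lambda^{-7}$. Since $m\le\lambda^2c^2$, Markov's inequality shows that at most $c^2/\lambda^3$ inputs are bad, with probability $1-O(\lambda^{-2})$.

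Now take any labelling. In each cell, the keys of the inputs that are not bad are linearly independent, so some $z_t$ gives all of them the correct sign. Take $A=\delta=1$ and $\alpha_t$ larger than every position, so that every probe fires. Apply Lemma 4.1.

It remains to correct the bad inputs. The pixels are almost surely distinct. Add a sum of narrow tent functions of the pixel that equals $2y_i$ at the bad inputs and $0$ at the others. It has at most $3c^2/\lambda^3$ breakpoints. It therefore needs width $O(c/\lambda^{3/2})$, which fits in the unused channels. The resulting network fits the labelling. ∎

### 7.5 Proof of Theorem 4.3

A pattern of the sets $\{f>0\}$ on finitely many inputs becomes strict after slightly lowering the output bias. By Section 3, these sets have VC dimension $O(W\Lambda)$. The class is closed under $f\mapsto-f$, so the sets $\{(x,y):yf(x)>0\}$ have VC dimension at most twice as large. The first statement is then the standard uniform convergence bound (Anthony and Bartlett, 1999, Chapter 4).

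For the second, draw two independent samples $S$ and $S'$ of size $m$. Conditionally on the clean images and labels, their union is shattered with probability at least $1-1/\lambda$. In that case some $f$ fits $S$ while $-f$ fits $S'$.

Since $L_0(f)+L_0(-f)\ge1$, at least one of the two samples is fitted by a network of risk at least $\frac12$. The samples have the same law, so this happens for $S$ with probability at least $\frac12(1-1/\lambda)$. ∎
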